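# On the limits of supervised reduction in the dual space

Claude

*Autonomous unpublished manuscript*

*Abstract:* Supervised reduction in the dual space places a new observation using only its dissimilarities to the training sample. We determine the sample size $n$ that this requires when both the dissimilarity and the prediction rule are chosen optimally. The dissimilarity is fixed before sampling and recorded to $b$ bits. The data follow an inverse regression model whose errors are independent, with a known positive, symmetric, log-concave density. Suppose that a fixed number of the $p$ predictors are active, $1\ll b\ll p$, and $n\gg\log p$. Then a predictor becomes usable at the order of sample size at which it first falls in an error tail of probability $b/p$. For the normal linear model with signal-to-noise ratio $\lambda$ and $5\log_2p\le b=p^{o(1)}$, we find the limit of the optimal multiple correlation at $n=p^\kappa$, $0<\kappa<1$, except at its jumps. No sparsity is assumed for this limit. With one active predictor, the critical sample size is $p^{1/(1+\lambda)+o(1)}$, and a lasso on transformed Euclidean distances attains it. In the same one-predictor model, the unregularized formula of Xu and Wang, with the linear basis, needs order $p$ observations even with the best kernel and unlimited precision.

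*Key words and phrases:* Dissimilarity, inverse regression, kernel method, minimax lower bound, multidimensional scaling, sufficient dimension reduction.

## 1. Introduction

Dimension reduction in regression replaces a predictor vector $X\in\mathbb R^p$ by a few coordinates that retain its information about a response $Y$. Sliced inverse regression (Li, 1991) and principal fitted components (Cook, 2007; Cook and Forzani, 2008) obtain these coordinates by projecting onto an estimated subspace.

Xu and Wang (2021) showed that the subspace can be bypassed. Their method, supervised reduction via inverse regression (SRIR), scales the distances between training observations and then places a new observation by the formula of Gower (1968). For fixed $p$, it converges to the oracle linear reduction. They left two directions open: regularization in the dual space when $p$ exceeds $n$, and the use of a general dissimilarity or kernel. We ask how much these two extensions can achieve together.

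Existing lower bounds suggest that they achieve little. Rotation-invariant methods need order $p$ observations even for sparse targets (Ng, 2004); see also Rohban et al. (2013), Donhauser et al. (2021), and Warmuth et al. (2024). For arbitrary kernels, dimension counting gives similar barriers (Warmuth and Vishwanathan, 2005; Kamath et al., 2020). The first group of results does not cover general dissimilarities. The second concerns rules that are linear in the kernel evaluations, and uses one predictor distribution for all targets. In inverse regression, the distribution of $X$ changes with the target. We show that this makes the order-$p$ barrier false, and we find the barrier that replaces it.

In outline, a dual method can use a predictor only after that predictor has taken an extreme value in the training sample. For independent log-concave errors, we prove this for every fixed dissimilarity of finite precision and every rule, with an error bound that does not involve $n$. A converse holds when the number of active predictors is fixed.

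The table gives the consequences for the normal linear model with one active predictor and signal-to-noise ratio $\lambda$. SRIR uses the linear basis and square-integrable dissimilarities.

| Dissimilarity | Rule | Critical sample size |
|---|---|---|
| Euclidean, exact | best rule | $p$ |
| best kernel distance, exact | SRIR formula | $p$ |
| best possibly asymmetric function, exact | SRIR formula | $p^{\min(1,1/\lambda)+o(1)}$ |
| best $b$-bit function, $5\log_2p\le b=p^{o(1)}$ | best rule | $p^{1/(1+\lambda)+o(1)}$ |

The first row is the familiar rotation barrier. To our knowledge, the other three are new. With access to the predictors themselves, marginal screening succeeds once $n/\log p\to\infty$ (compare Fan and Lv, 2008).

Several of our tools have precedents. Counting the information about individual coordinates is standard in one-way communication and information-constrained estimation (Kremer et al., 1999; Shamir, 2014). Rejection sampling from a common pool appears in Harsha et al. (2010). Balcan et al. (2008) studied $\ell_1$-constrained rules on similarities to landmark observations. Iorio et al. (2010) compared expression profiles through the extreme entries of each profile.

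Section 2 sets out the model and the class of dual methods. Section 3 characterizes the predictors that such methods can use. Section 4 treats the normal linear model, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials that follow the discussion.

## 2. A model for dual reduction

Consider the inverse regression model
$$X=\Gamma v_Y+\epsilon, \tag{2.1}$$
where $\Gamma\in\mathbb R^{p\times d}$ has orthonormal columns and $\epsilon$ is independent of $Y$. We assume throughout that

- (C1) the components of $\epsilon$ are independent, with a common density $g$ that is positive, symmetric, and log-concave;
- (C2) $\mathrm{Var}(v_Y)$ is finite and positive definite.

Normal, logistic, and Laplace errors satisfy (C1). Let $\mathcal D=\{(x_i,y_i)\}_{i\le n}$ be a random sample from (2.1), and let $(X^*,Y^*)$ be a further independent observation.

A *dissimilarity* is a Borel function $h:\mathbb R^p\times\mathbb R^p\to\mathbb R$, chosen before sampling. It need not be symmetric. It has $b$ *bits* if it takes at most $2^b$ values. Some restriction of this kind is needed when the rule is arbitrary, because one real number can encode both arguments of $h$.

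A *dual rule* $\hat v\in\mathbb R^d$ is any measurable function of the responses $y_i$, the matrix $\{h(x_i,x_l)\}$, and the vector
$$T=\{h(X^*,x_1),\dots,h(X^*,x_n)\},$$
with finite second moment given $\mathcal D$.

As in Xu and Wang (2021), accuracy is measured by the squared multiple correlation. Put $u=\mathrm{Var}(v_Y)^{-1/2}(v_{Y^*}-\mathrm Ev_Y)$ and
$$\rho^2(\hat v)=1-\frac1d\inf_{c,\,C}\mathrm E\big(\|u-c-C\hat v\|^2\mid\mathcal D\big),$$
where $c$ is a vector and $C$ a matrix. This agrees with their trace formula when $\hat v$ has a nonsingular covariance matrix. The optimal accuracy is
$$\mathcal M=\sup_{h,\,\hat v}\ \min_{\Pi}\ \mathrm E_{\Pi\Gamma}\,\rho^2(\hat v). \tag{2.2}$$
The supremum is over $b$-bit dissimilarities and dual rules, and the minimum is over signed permutation matrices. Thus $h$ and $\hat v$ may depend on everything in the model except the order and signs of the predictors.

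## 3. Reduction from an arbitrary dissimilarity

### 3.1 Exposed predictors

Suppose that $\Gamma$ has $s$ nonzero rows. Let $\xi=(\xi_1,\dots,\xi_s)$ denote the corresponding *active* predictors, before $\Pi$ is applied. Let $L(z)$ be the density of $\xi$ divided by $\prod_kg(z_k)$.

For $0<\alpha<1/2$, define $t_\alpha$ by $P(\epsilon_1>t_\alpha)=\alpha$. We call the $k$th active predictor *exposed* if $|\xi_k|>t_\alpha$ in at least one training observation. Write $\mathcal A_\alpha\subseteq\{1,\dots,s\}$ for the random set of exposed predictors.

Form $\tilde X$ from $X^*$ by replacing each unexposed active predictor by a fresh draw from $g$. Let $\tilde T$ be the vector of dissimilarities of $\tilde X$ to the training observations. The first theorem bounds the effect of this replacement in total variation (TV).

**Theorem 1.** *Let $\Pi$ be uniformly distributed. For every $n$, $\alpha\in(0,1/2)$, $K>0$, and $b$-bit dissimilarity,*
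$$\mathrm{TV}\{(\Pi,\mathcal D,Y^*,T),\,(\Pi,\mathcal D,Y^*,\tilde T)\}\le P\{L(\xi)>K\}+\left\{\frac{2Ksb}{\alpha(p-s+1)}\right\}^{1/2}.$$

Both joint laws include $\Pi$ and the raw training sample. The bound therefore applies even to an analyst who is told the subspace after $h$ has been chosen. The information is lost in placing the new observation.

### 3.2 The optimal accuracy

For $A\subseteq\{1,\dots,s\}$, let
$$R^2(A)=d^{-1}\,\mathrm E\|\mathrm E(u\mid\xi^*_k,\ k\in A)\|^2 .$$
This is the accuracy of an oracle that observes the predictors in $A$.

**Theorem 2.** *Fix $g$, the function $v$, the law of $Y$, and the $s$ nonzero rows of $\Gamma$. Let $p\to\infty$, with $n$, $\alpha$, and $1\le b\le p$ depending on $p$.*

*(i) If $p\alpha/b\to\infty$, then $\mathcal M\le\mathrm ER^2(\mathcal A_\alpha)+o(1)$.*

*(ii) If $p\alpha/b\to0$, $b\to\infty$, and $n/\log p\to\infty$, then $\mathcal M\ge\mathrm ER^2(\mathcal A_\alpha)-o(1)$. This remains true when $h$ is required to be a metric.*

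The two parts meet at $\alpha=b/p$. Define
$$n_k=1/P(|\xi_k|>t_{b/p}).$$

**Corollary 1.** *In the setting of Theorem 2, let $b\to\infty$, $b/p\to0$, and $n/\log p\to\infty$. If $n/n_k\to\infty$ for $k\in A$ and $n/n_k\to0$ for $k\notin A$, then $\mathcal M\to R^2(A)$.*

No logarithmic factor separates the two sides of this threshold. For $s=d=1$, standard tail estimates give the following orders.

| Errors | Law of $v_Y$ | Order of $n_1$ |
|---|---|---|
| standard normal | $N(0,\lambda)$ | $(p/b)^{1/(1+\lambda)}\{\log(p/b)\}^{\lambda/(2+2\lambda)}$ |
| standard normal | uniform on $\{-a,a\}$ | $(p/b)\exp[-a\{2\log(p/b)\}^{1/2}]$ |
| Laplace or logistic | either of the above | $p/b$ |

The fixed-$p$ accuracy of SRIR depends only on second moments. The dual sample size, in contrast, is governed by the tails.

### 3.3 A toy example

Take Example 1 of Xu and Wang (2021), with independent standard normal errors and $Y\sim N(0,1)$. The five active predictors have conditional means
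$$\frac Y2+\frac{Y^2}{\sqrt3},\qquad\frac Y2,\qquad-\frac Y2+\frac{Y^2}{\sqrt3},\qquad-\frac Y2,\qquad\frac{Y^2}{\sqrt3}.$$
Let $b\to\infty$ with $b=p^{o(1)}$, so that $t_{b/p}\sim(2\log p)^{1/2}$. The first, third, and fifth predictors have $\log n_k\sim(1.5\log p)^{1/2}$. A suitable metric reaches them with fewer observations than any power of $p$. The second and fourth are normal with variance $5/4$, so they have $n_k=p^{4/5+o(1)}$.

## 4. Reduction in the normal linear model

We now allow any number of active predictors, in the model
$$X=\lambda^{1/2}\gamma Y+\epsilon,\qquad Y\sim N(0,1),\quad\epsilon\sim N(0,I_p),\quad\|\gamma\|=1, \tag{4.1}$$
with $\lambda>0$ fixed. The oracle accuracy is $\lambda/(1+\lambda)$, which is the limit in Corollary 1 of Xu and Wang (2021). We first record the rotation barrier for this model.

**Proposition 1.** *Under (4.1), if $n/p\to0$, then $\mathrm E\rho^2(\hat v)\to0$ for every dual rule based on exact Euclidean distances.*

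### 4.1 A regularized dual method

Let $t=(2\log p)^{1/2}$, and let $\chi(x)\in\{0,\pm1\}^p$ have $j$th entry $\mathrm{sign}(x_j)1\{|x_j|>t\}$. Transform each predictor by the same increasing function,
$$\Phi(x)=x/p+p\,\chi(x).$$
Let $h(x,x')$ be $\|\Phi(x)-\Phi(x')\|^2$, capped at $p^3$ and rounded down to a multiple of $1/p$. It has at most $5\log_2p$ bits.

Call $x$ *ordinary* if $\chi(x)=0$ and $\|x\|^2\le2p$. Suppose that $x$ and $x_1$ are ordinary, $\|x_i\|^2\le2p$, and $\chi(x_i)$ has a bounded number of nonzero entries. Expanding the squares gives
$$\tfrac12\{h(x_1,x_i)-h(x,x_i)\}=\chi(x_i)^\top(x-x_1)+O(1/p). \tag{4.2}$$
The distance to $x_i$ thus reads off a signed sum of the predictors in which $x_i$ is extreme.

Put $\ell=\log\log p$ and $\phi_1\equiv1$. For $2\le i\le n/2$, let $\phi_i(x)$ be the left side of (4.2), clipped to $[-\ell,\ell]$. The rule is $\hat v=\sum_i\hat\beta_i\phi_i(X^*)$, where
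$$\hat\beta\in\arg\min_{\|\beta\|_1\le\ell}\ \sum_{l>n/2}\Big\{y_l-\sum_{i\le n/2}\beta_i\phi_i(x_l)\Big\}^2. \tag{4.3}$$
Neither the distance nor the rule depends on $\lambda$ or $\gamma$.

### 4.2 Theoretical properties

Let $\gamma$ vary with $p$, and suppose that its $k$th largest absolute entry converges to $\theta_k$ for each $k$. Every sequence of unit vectors has a subsequence with this property.

**Theorem 3.** *Under (4.1), let $\log n/\log p\to\kappa\in(0,1)$ and $5\log_2p\le b=p^{o(1)}$. Assume that $\kappa(1+\lambda\theta_k^2)\ne1$ for every $k$. Then*
$$\mathcal M\to\frac{\lambda\omega}{1+\lambda\omega},\qquad\text{where}\quad\omega=\sum_k\theta_k^2\,1\{\kappa(1+\lambda\theta_k^2)>1\}.$$
*The rule (4.3) attains this limit.*

The optimal accuracy is a step function of $\kappa$. A predictor contributes exactly when its limiting marginal variance exceeds $1/\kappa$. For $s$ active predictors of equal weight, the critical sample size is $p^{s/(s+\lambda)+o(1)}$. For $s=1$, its exponent is one minus the oracle accuracy.

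### 4.3 Reduction without regularization

Suppose that $h$ replaces the squared distance in formula (2.3) of Xu and Wang (2021), with $d=1$ and the correctly specified basis $f_y=y$. Given $\mathcal D$, the predicted coordinate is an affine function of
$$S(X^*)=\sum_{i=1}^n(y_i-\bar y)\,h(X^*,x_i).$$
The next result places no restriction on precision.

**Theorem 4.** *Under (4.1), let $\gamma$ be the $J$th coordinate vector, with $J$ uniform on $\{1,\dots,p\}$, and let $n,p\to\infty$. Allow $h$ to depend on $n$, $p$, and $\lambda$, and assume that $\mathrm E\{h(X,x')^2\mid J\}<\infty$ for all $x'$ and $J$. Compute $\rho^2(S)$ given $J$ and $\mathcal D$.*

*(i) Suppose that $h(x,x')=\|\Psi(x)-\Psi(x')\|^2$ for a measurable map $\Psi$ into a separable Hilbert space. If $n/p\to0$, then $\mathrm E\rho^2(S)\to0$. If $n/p\to\infty$, the choice $\Psi(x)=x$ gives the limit $\lambda/(1+\lambda)$.*

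*(ii) Suppose that $\log n/\log p\to\kappa\in(0,\infty)$. If $\kappa<\min(1,1/\lambda)$, then $\mathrm E\rho^2(S)\to0$ for every $h$. If $\kappa>\min(1,1/\lambda)$, some $h$, possibly asymmetric, gives the limit $\lambda/(1+\lambda)$.*

Regularization alone cannot pass the order-$p$ barrier, by Proposition 1. A kernel alone cannot pass it either, by Theorem 4(i). Theorem 3 shows that the two together do, with the optimal exponent.

## 5. Discussion

We have characterized what dual reduction can achieve with a fixed dissimilarity of finite precision, under independent log-concave errors. The impossibility results carry over to any larger model, including one with unknown mean and error covariance. The constructions, however, use the known center and scale of the errors. Dissimilarities chosen after inspecting the raw predictors, for example by screening, are outside our class.

The distance in Section 4.1 is designed to attain an exponent. The probability that an observation is not ordinary decreases only at the rate $(\log p)^{-1/2}$, and we make no claim about its performance at moderate $p$.

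Two questions remain open. For $\lambda>1$, Theorem 4 does not determine the best exponent for the SRIR formula among symmetric dissimilarities that are not kernel distances. We also do not know the optimal exponent in Theorem 3 when $h$ must be translation invariant.

## Supplementary Materials

We write "ave" for a uniform average over a finite index set. Mutual information $I$ is measured in nats.

### S1. Two lemmas

The training sample may identify the active predictors, so an information count cannot be applied to it directly. The first lemma embeds an unexposed sample in a larger pool whose law does not depend on the unknown position.

**Lemma 1.** *Let $P_0$ be a law for $(X,Y)$. Let $U_j=U_j(X)$ be finitely many statistics, each of which, under $P_0$, has density $g$ and is independent of $Y$. For a function $a$, define*
$$dP_j=\frac{g\{U_j-a(Y)\}}{g(U_j)}\,dP_0 .$$
*Let $\psi_j\ge0$ be measurable functions of finite sequences in $\mathbb R^p$ that do not decrease when terms are inserted. Suppose that $\mathrm{ave}_j\,\psi_j(w_1,\dots,w_N)\le cN$ for every sequence. Then, for samples of any size $n$ from $P_j$,*
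$$\mathrm{ave}_j\,\mathrm E_j\Big[\psi_j(x_1,\dots,x_n)\,1\{\max_i|U_j(x_i)|\le t_\alpha\}\Big]\le\frac{4c}{\alpha}.$$

*Proof.* Put $\pi(y)=P\{|a(y)+\epsilon_1|>t_\alpha\}$ and $\pi=\mathrm E\pi(Y)\in(0,1)$. If $a(y)\ge0$, log-concavity makes $g\{z-a(y)\}/g(z)$ nondecreasing in $z$. Averaging this ratio against $g$ over $(t_\alpha,\infty)$ gives
$$\frac{g\{z-a(y)\}}{g(z)}\le\frac{\pi(y)}{\alpha},\qquad|z|\le t_\alpha. \tag{S.1}$$
The case $a(y)<0$ is symmetric.

Let $dQ=\{\pi(Y)/\pi\}\,dP_0$, and let $\bar P_j$ be $P_j$ conditioned on $|U_j|\le t_\alpha$. By (S.1),
$$\bar P_j\le MQ,\qquad M=\frac{\pi}{\alpha(1-\pi)}.$$
Draw an independent sequence from $Q$, with predictor vectors $W_1,W_2,\dots$, and accept each draw with probability $M^{-1}d\bar P_j/dQ$. The first $n$ accepted draws have law $\bar P_j^{\,n}$. They are independent of the time $\tau$ of the $n$th acceptance, and $\mathrm E\tau=nM$.

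For $N=\lfloor2nM\rfloor$, Markov's inequality gives $P(\tau\le N)\ge1/2$. Independence and monotonicity therefore yield
$$\mathrm E_{\bar P_j^{\,n}}\psi_j\le2\,\mathrm E\psi_j(W_1,\dots,W_N).$$
The law of the pool does not depend on $j$, so the average of the right side is at most $4cnM$. Multiplying by $(1-\pi)^n$ gives the bound $4c\,n\pi(1-\pi)^{n-1}/\alpha$. Finally, $n\pi(1-\pi)^{n-1}\le1$, since it is a binomial probability. ∎

For a random element $W$, put $V(W)=d^{-1}\mathrm E\|\mathrm E(u\mid W)\|^2$. When $\Pi$ is uniform, every dual rule satisfies
$$\mathrm{ave}_\Pi\,\mathrm E_{\Pi\Gamma}\,\rho^2(\hat v)\le V(\Pi,\mathcal D,T), \tag{S.2}$$
because conditional expectation minimizes squared error.

**Lemma 2.** *If the law of $u$ is fixed and $\mathrm{TV}\{(u,W),(u,\tilde W)\}\to0$, then $V(W)-V(\tilde W)\to0$.*

*Proof.* Let $u_K=u1\{\|u\|\le K\}$. Replacing $u$ by $u_K$ changes the $L^2$ norm of a conditional expectation by at most $\|u-u_K\|_{L^2}$. Moreover,
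$$\mathrm E\|\mathrm E(u_K\mid W)\|^2=\mathrm E\|u_K\|^2-\inf_{\|\phi\|\le K}\mathrm E\|u_K-\phi(W)\|^2.$$
Replacing $W$ by $\tilde W$ changes this by at most $4K^2$ times the TV distance. Take the limit, and then let $K\to\infty$. ∎

### S2. Proof of Theorem 1

Condition on the signs in $\Pi$ and absorb them into $\Gamma$. This leaves the law of $L(\xi)$ unchanged. Let $J_1,\dots,J_s$ be the positions of the active predictors.

Fix $(\Pi,\mathcal D)$. Let $Z$ have $p$ independent components with density $g$, and put $T_Z=\{h(Z,x_i)\}_{i\le n}$. For $z\in\mathbb R^s$, let $\delta(z)$ be the TV distance between two conditional laws of $T_Z$: that given $Z_{J_k}=z_k$ for all $k$, and that given $Z_{J_k}=z_k$ for $k\in\mathcal A_\alpha$ only. These are the laws of $T$ and $\tilde T$ given $Y^*$ and $\xi^*=z$.

The distance in the theorem is therefore at most $\mathrm E\delta(\xi^*)$. Write $Z_J=(Z_{J_1},\dots,Z_{J_s})$. Since $\mathrm E[L(Z_J)^21\{L(Z_J)\le K\}]\le K$, a change of measure and the Cauchy–Schwarz inequality give
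$$\mathrm E\delta(\xi^*)\le P\{L(\xi)>K\}+\{K\,\mathrm E\delta(Z_J)^2\}^{1/2}. \tag{S.3}$$

For fixed $(\Pi,\mathcal D)$, put $I_k=I(Z_{J_k};T_Z\mid Z_{J_l},\,l\ne k)$. Pinsker's inequality gives
$$\mathrm E\{\delta(Z_J)^2\mid\Pi,\mathcal D\}\le\tfrac12I\big(Z_{J_k},k\notin\mathcal A_\alpha;\ T_Z\mid Z_{J_k},k\in\mathcal A_\alpha\big)\le\tfrac12\sum_{k\notin\mathcal A_\alpha}I_k.$$
The last step uses the chain rule and the independence of the components of $Z$.

Now fix $k$ and condition only on $J_l$, $l\ne k$. The position $j=J_k$ is uniform over $p-s+1$ values. Define
$$\psi_j(w_1,\dots,w_N)=I\big[Z_j;\{h(Z,w_i)\}_{i\le N}\mid Z_{J_l},\,l\ne k\big].$$
These functions do not decrease under insertion. By independence, their sum over $j$ is at most the entropy of the $N$ dissimilarities, and hence at most $Nb$.

Apply Lemma 1, taking $U_j$ to be the $j$th predictor, $a(y)$ the $k$th active row of $\Gamma$ times $v_y$, and $P_0$ the model with that row set to zero. It gives
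$$\mathrm E[I_k1\{k\notin\mathcal A_\alpha\}]\le\frac{4b}{\alpha(p-s+1)}.$$
Sum over $k$ and substitute into (S.3). ∎

### S3. Proofs of Theorem 2 and Corollary 1

*Part (i).* The bound in Theorem 1 tends to zero, uniformly in $h$, if $K\to\infty$ slowly. Given $(\Pi,\mathcal D)$, the vector $\tilde T$ is a function of the exposed components of $\xi^*$ and independent noise. Hence $V(\Pi,\mathcal D,\tilde T)\le\mathrm ER^2(\mathcal A_\alpha)$. Now use (S.2) and Lemma 2.

*Part (ii).* Choose integers $q\to\infty$, $q\le\log p$, so slowly that $m=\lfloor(b-1)/(2q)\rfloor-1$ satisfies $m/(1+p\alpha)\to\infty$. Let $[z]$ be a quantizer with $2^q$ values such that $[z]\to z$ for every $z$.

Divide $[0,1)$ into $2^q$ equal intervals. Let the *tag* of $x$ be the interval containing the fractional part of its first component. This fractional part has density at most $1+\max g$, so each tag has probability $O(2^{-q})$.

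Let $c(x,x')$ consist of the tag of $x'$ and $m$ slots. The slots contain the quantized components of $x$ at the first $m$ positions where $|x'_j|>t_\alpha$, and unused slots contain $[0]$. For $x\ne x'$, let $h(x,x')\in[1,2]$ encode the unordered pair $\{c(x,x'),c(x',x)\}$, and put $h(x,x)=0$. This is a metric with at most $2^{2q(m+1)}+1\le2^b$ values.

A *reader* is a choice of a training index $i$, a tag, a slot, and a sign. Applied to $x$, it decodes $h(x,x_i)$, selects the member of the pair with that tag, and returns the signed content of that slot. It returns zero unless exactly one member has the tag.

Let $k\in\mathcal A_\alpha$, and let $x_i$ be the first observation that exposes $k$. Its inactive components are independent of this choice of $i$. By Markov's inequality, $x_i$ has more than $m$ components beyond $\pm t_\alpha$ with probability at most $(s+2p\alpha)/m\to0$. Otherwise, some reader returns a quantized version of $\xi_k^*$ whenever $X^*$ and $x_i$ have different tags.

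Fix $\eta>0$. Choose $K$ with $\|u-u_K\|_{L^2}\le\eta$. For each $A$, choose a bounded continuous function $F_A$ within $\eta$ in $L^2$ of $\mathrm E(u\mid\xi_k^*,k\in A)$. Consider all candidates obtained by applying some $F_A$ to $|A|$ readers. Select the candidate with the smallest training squared error for $u_K$, which is a known function of the response.

There are at most $(1+2^{q+1}mn)^s=\exp\{o(n)\}$ candidates, and each is defined by at most $s$ observations. Apply Hoeffding's inequality to the remaining observations and take a union bound. The training and population errors then differ by $o_P(1)$, uniformly over candidates and $\Pi$. The selected rule therefore has $\rho^2\ge R^2(\mathcal A_\alpha)-O(\eta)-o_P(1)$. Take expectations and let $\eta\to0$. ∎

*Corollary 1.* Put $\pi_k(\alpha)=P(|\xi_k|>t_\alpha)$. For $K\ge1$ and $K\alpha<1/2$, integrating (S.1) against $g$ over $t_{K\alpha}<|z|\le t_\alpha$ gives
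$$\pi_k(K\alpha)\le2K\pi_k(\alpha).$$
If $K\to\infty$ slowly enough, then $P(\mathcal A_\alpha=A)\to1$ both for $\alpha=Kb/p$ and for $\alpha=b/(Kp)$. Apply the two parts of Theorem 2. ∎

### S4. Proof of Proposition 1

Let $\mathbf X$ be the $n\times p$ training matrix, and let $\mathbf P$ project onto its row space. The matrix $\mathbf X\mathbf X^\top$ dominates a standard Wishart matrix with $p-1$ degrees of freedom. Its smallest eigenvalue therefore exceeds $p/2$ with probability tending to one, and
$$\|\mathbf P\gamma\|^2=(\mathbf X\gamma)^\top(\mathbf X\mathbf X^\top)^{-1}\mathbf X\gamma=O_P(n/p).$$

Given $\mathcal D$, the distances are functions of $\mathbf PX^*$ and $\|(I-\mathbf P)X^*\|^2$. Given also $Y^*=y$, these two statistics are independent. The first is a standard normal vector on the row space, shifted by $\lambda^{1/2}y\mathbf P\gamma$. The second is chi-squared with $p-n$ degrees of freedom and noncentrality at most $\lambda y^2$. For each $y$, their joint law is within $o_P(1)$ in TV of the law at $y=0$. Dominated convergence and Lemma 2 finish the proof. ∎

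### S5. Proof of Theorem 3

Take $\gamma_1\ge\dots\ge\gamma_p\ge0$. Let $s$ now denote the finite number of indices with $\kappa(1+\lambda\theta_k^2)>1$.

*Step 1: blocks.* Choose constants $\eta>\theta_{s+1}^2$ and $\nu$ with $\kappa(1+\lambda\eta)<\nu<1$. Deal the indices $s+1,\dots,p$ cyclically into $B$ blocks. Within a block, each squared entry after the first is at most the average of the $B$ squared entries of $\gamma$ preceding it. Each block thus has squared norm at most $\gamma_{s+1}^2+1/B$. Fix $B$ so that this is at most $\eta$ for large $p$.

Let $\Pi$ be uniform. Let $X^{(l)}$ be the new observation with its signal deleted from the first $l$ blocks, and let $T^{(l)}$ be its vector of dissimilarities. We show that, uniformly in $h$,
$$\mathrm{TV}\{(\Pi,\mathcal D,Y^*,T^{(l-1)}),(\Pi,\mathcal D,Y^*,T^{(l)})\}\to0,\qquad l=1,\dots,B. \tag{S.4}$$

Condition on $Y^*=y$ and on the action of $\Pi$ outside block $l$. This block then occupies $m\ge p/(2B)$ known positions. Its coefficient vector is $\mu e_j$, where $\mu^2\le\lambda\eta$ and $e_j$ runs over the signed permutations of a unit vector. Hence $\mathrm{ave}_j\,e_je_j^\top=I_m/m$.

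*Step 2: an information bound.* Let $Z\sim N(0,I_m)$ be block $l$ of $X^{(l)}$. For a fixed sequence $w=(w_1,\dots,w_N)$, put $T_w=\{h(X^{(l)},w_i)\}_{i\le N}$. The joint law of $(Z,T_w)$ does not depend on $j$. Let $\psi_j(w)$ be the squared TV distance between the laws of $T_w$ and $\{h(X^{(l-1)},w_i)\}_{i\le N}$. It does not decrease under insertion.

Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance from any law to $N(0,I_m)$ is at most twice its relative entropy with respect to $N(0,I_m)$. Apply it to each conditional law of $Z$ given $T_w$. This yields $Z'\sim N(0,I_m)$, independent of $T_w$, with
$$\mathrm E\|Z-Z'\|^2\le2I(Z;T_w)\le2Nb.$$

Put $a=\mu y$ and $G(z)=\exp(az-a^2/2)$. The likelihood ratio of $X^{(l-1)}$ to $X^{(l)}$ is $G(e_j^\top Z)$, and
$$|G(z)-G(z')|\le|a|\,|z-z'|\,\{G(z)+G(z')\}/2.$$
By the Cauchy–Schwarz inequality,
$$\psi_j(w)^{1/2}=\tfrac12\mathrm E\big|\mathrm E\{G(e_j^\top Z)-G(e_j^\top Z')\mid T_w\}\big|\le\tfrac12|a|\exp(a^2/2)\,\|e_j^\top(Z-Z')\|_{L^2}.$$
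Thus $\mathrm{ave}_j\,\psi_j(w)\le cN$, with $c=a^2\exp(a^2)\,b/m$.

*Step 3: the upper bound on $\mathcal M$.* Apply Lemma 1 with $\alpha=p^{-\nu}$ and shift $\mu Y$. Here $U_j$ is the projection of block $l$ on $e_j$, and $P_0$ is the model without signal in that block. Conditionally on $Y^*=y$, the distance in (S.4) is at most
$$nP\{|N(0,1+\lambda\eta)|>t_\alpha\}+(4c/\alpha)^{1/2}\le p^{\kappa-\nu/(1+\lambda\eta)+o(1)}+C_y\,p^{(\nu-1)/2+o(1)}.$$
Both terms tend to zero, and dominated convergence in $y$ proves (S.4).

The vector $X^{(B)}$ carries signal only in the first $s$ active predictors. Therefore $V(\Pi,\mathcal D,T^{(B)})\le\lambda\omega/(1+\lambda\omega)+o(1)$. By (S.2), (S.4), and Lemma 2, the same bound holds for $\mathcal M$.

*Step 4: landmarks.* The rule (4.3) is invariant under signed permutations, so we may take $\Pi=I$. There is nothing to prove if $s=0$. Recall that $t=(2\log p)^{1/2}$.

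Suppose that each $W_j$ is normal, with variance at most $1+\lambda\gamma_j^2$ and absolute mean at most $(t+1)\min\{\lambda/(1+\lambda),\lambda\gamma_j\}$. Then
$$\sum_jP(|W_j|>t)=O(1/t). \tag{S.5}$$
Indeed, if $\gamma_j\le t^{-2}$, the standardized threshold is at least $t-O(1/t)$, and the term is $O\{1/(pt)\}$. There are at most $t^4$ other terms, and each is bounded by a fixed negative power of $p$.

By (S.5) and chi-squared concentration, an observation is ordinary with probability $1-O(1/t)$. Also, $\max_i\|x_i\|^2\le2p$ with probability tending to one.

Fix $k\le s$. Given that the $k$th predictor equals $z\in(t,t+1]$, each predictor $j>k$ is normal with mean $\lambda\gamma_j\gamma_kz/(1+\lambda\gamma_k^2)$ and satisfies the conditions of (S.5). Hence
$$P\{\chi(X)_k=1,\ \chi(X)_j=0\text{ for all }j>k\}\ge p^{-1/(1+\lambda\theta_k^2)+o(1)}.$$
The right side times $n$ tends to infinity. With probability tending to one, therefore, $x_1$ is ordinary and each $k\le s$ has such an observation $x_{i_k}$, with $2\le i_k\le n/2$.

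*Step 5: attainment.* The vectors $\chi(x_{i_k})$, $k\le s$, form a unit triangular $s\times s$ matrix with entries in $\{0,\pm1\}$. Its inverse is bounded. The regression of $Y^*$ on the first $s$ predictors is thus an affine function of the variables $\chi(x_{i_k})^\top(X^*-x_1)$, with $O_P(1)$ coefficients.

By (4.2), these variables differ from $\phi_{i_k}(X^*)$ by $o_P(1)$ in conditional $L^2$ norm. Here the clipping error vanishes because $\ell\to\infty$, and non-ordinary values of $X^*$ are negligible because $\ell^2/t\to0$. With probability tending to one, some feasible $\beta$ therefore has prediction error at most $1/(1+\lambda\omega)+o(1)$.

We finish with the persistence argument of Greenshtein and Ritov (2004). Condition on the first half of the sample. The products $\phi_i\phi_{i'}$ are bounded by $\ell^2$, and the products $Y\phi_i$ are sub-Gaussian with parameter $O(\ell)$. A union bound shows that empirical and population mean squared errors differ by $O_P\{\ell^4(\log n/n)^{1/2}\}=o_P(1)$, uniformly over $\|\beta\|_1\le\ell$. Consequently,
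$$\rho^2(\hat v)\ge1-\mathrm E\{(Y^*-\hat v)^2\mid\mathcal D\}\ge\frac{\lambda\omega}{1+\lambda\omega}-o_P(1).\qquad∎$$

### S6. Proof of Theorem 4

Put $\sigma^2=1+\lambda$ and $P_0=N(0,I_p)$. Given $J$, the law $P_J$ of $X$ has density $L(x_J)$ with respect to $P_0$, where
$$L(z)=\sigma^{-1}\exp\{\lambda z^2/(2\sigma^2)\}\ge1/\sigma.$$
Write $\|\cdot\|_0$ and $\|\cdot\|_J$ for standard deviations under these laws, so that $\|f\|_0^2\le\sigma\|f\|_J^2$. We work in $L^2(P_0)$ modulo constants, with the covariance $\langle\cdot,\cdot\rangle_0$ as inner product. We set $0/0=0$.

*Step 1: orthonormal test functions.* Fix $c>0$, and let $e_J(x)$ be $x_JL(x_J)1\{|x_J|\le c\}$, normalized in $L^2(P_0)$. These $p$ functions are centered, orthonormal, and uniformly bounded.

Since $\mathrm E(Y\mid X,J)$ is proportional to $X_J$, splitting $X_J$ at $\pm c$ gives
$$\rho(S)\le\delta_c+C_c\Lambda,\qquad\Lambda=|\langle S,e_J\rangle_0|/\|S\|_J,$$
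where $\delta_c\to0$ as $c\to\infty$. For the negative assertions, it suffices to show that $\Lambda\to0$ in probability for each $c$.

*Step 2: the size of $S$.* Put $H(x')=h(\cdot,x')$, $H_i=H(x_i)$, and $D^2=\sum_i\|H_i-\bar H\|_0^2$. Then $S=\sum_iy_i(H_i-\bar H)$.

Given $J$ and the training predictors, the $y_i$ are independent normal variables with variance $\sigma^{-2}$. If $D>0$, then $\sigma S/D$ is a normal vector whose covariance eigenvalues $\mu_l$ sum to one. For $\eta>0$,
$$\mathrm E\exp\{-\sigma^2\|S\|_0^2/(\eta D^2)\}\le\prod_l(1+2\mu_l/\eta)^{-1/2}\le(\eta/2)^{1/2}.$$
Hence $P(\sigma^2\|S\|_0^2<\eta D^2)\le2\eta^{1/2}$, and so
$$D=O_P(\|S\|_J). \tag{S.6}$$

Because $P_J\ge P_0/\sigma$, each $x_i$ can be generated as a draw from $P_0$ with probability $1/\sigma$. Let $(Z_l,Z_l')$ be independent pairs from $P_0\times P_0$. With probability tending to one, the sample then contains the first $n'=\lfloor n/(4\sigma)\rfloor$ pairs, and
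$$2D^2\ge\sum_{l\le n'}W_l^2,\qquad W_l=\|H(Z_l)-H(Z_l')\|_0. \tag{S.7}$$

*Step 3: kernel distances.* Fix $\varepsilon\in(0,1/2)$, and choose $r$ with $P(W_1>r)\le\varepsilon\le P(W_1\ge r)$. By (S.6) and (S.7),
$$n^{1/2}r=O_P(\|S\|_J). \tag{S.8}$$
By Fubini's theorem, there is a point $z_0$ such that $\Omega=\{x:\|H(x)-H(z_0)\|_0\le r\}$ has $P_0(\Omega)\ge1-\varepsilon$. Define
$$f_J=\{e_J-\mathrm E_0(e_J\mid\Omega)\}1_\Omega,\qquad m_J=\mathrm E_0(f_J\Psi),\qquad\hat m=\sum_i(y_i-\bar y)\Psi(x_i).$$
The moment condition on $h$ ensures that $m_J$ exists. We have $\|e_J-f_J\|_0\le C_c\varepsilon^{1/2}$. Up to a constant, $S=-2\langle\hat m,\Psi\rangle$, so $\langle S,f_J\rangle_0=-2\langle\hat m,m_J\rangle$.

Since $f_J$ is centered,
$$-2\|m_J\|^2=\mathrm E\big[f_J(Z_1)\langle H(Z_1)-H(z_0),f_J\rangle_0\big].$$
The right side is the inner product of $f_J\otimes f_J$ with $1_\Omega(x')\{h(x,x')-h(x,z_0)\}$, centered in $x$. This last function has norm at most $r$ in $L^2(P_0\times P_0)$. The functions $f_J\otimes f_J$ are the images of an orthonormal system under one orthogonal projection. Bessel's inequality therefore gives
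$$4\sum_J\|m_J\|^4\le r^2. \tag{S.9}$$
If $r=0$, then $\langle S,f_J\rangle_0=0$.

Suppose that $r>0$. Let $\mathcal G$ be the event $\|S\|_J\ge\eta n^{1/2}r$, and put
$$\zeta_J=\mathrm E\big[1_{\mathcal G}\,\mathrm{sign}\langle\hat m,m_J\rangle\ \hat m/\|S\|_J\ \big|\ J\big].$$
Let primes denote an independent training sample with the same $J$. Then
$$-2\langle\hat m,\hat m'\rangle=\sum_i(y_i'-\bar y')S(x_i').$$
Given the first sample, the right side has mean absolute value at most $n\|S\|_J$, by the Cauchy–Schwarz inequality. Writing $\|\zeta_J\|^2$ as an expectation over the two samples gives $\|\zeta_J\|^2\le n^{1/2}/(2\eta r)$. Together with (S.9), this yields
$$\mathrm E\big[1_{\mathcal G}\,|\langle S,f_J\rangle_0|/\|S\|_J\big]=2\,\mathrm{ave}_J\langle\zeta_J,m_J\rangle\le\eta^{-1/2}(n/p)^{1/4}.$$
Let $p\to\infty$, then $\eta\to0$ using (S.8), and then $\varepsilon\to0$. It follows that $\Lambda\to0$ in probability when $n/p\to0$.

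*Step 4: arbitrary dissimilarities.* Let $\kappa<\min(1,1/\lambda)$, and now define
$$r=\inf\{r'>0:\ n\,\mathrm E\min(W_1^2/r'^2,1)\le\log p\}.$$
If $r>0$, equality holds at $r$. The sum $\sum_{l\le n'}\min(W_l^2/r^2,1)$ then has a diverging mean, and its variance is at most its mean. By (S.7), $r\le D$ with probability tending to one. This is trivial if $r=0$.

In either case, Fubini's theorem gives a point $z_0$ such that
$$U(x)=\frac{H(x)-H(z_0)}{\max\{r,\|H(x)-H(z_0)\|_0\}}\qquad\text{satisfies}\qquad\mathrm E_0\|U\|_0^2\le\frac{\log p}{n}.$$
In particular, $\|H(Z_1)-H(z_0)\|_0\le r$ with probability tending to one. Any two of the $H_i$ are within $2^{1/2}D$ of each other. With probability tending to one, all the denominators in the $U(x_i)$ are therefore at most $3D$, and
$$|\langle S,e_J\rangle_0|\le3D\max_i|y_i-\bar y|\sum_i|\langle U(x_i),e_J\rangle_0|. \tag{S.10}$$

Put $t_0=\sigma(2\log n)^{1/2}$. With probability tending to one, $\max_i|x_{iJ}|\le t_0$. Direct integration gives
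$$\mathrm E_0[L(X_J)^21\{|X_J|\le t_0\}]\le t_0\max(1,n^{\lambda-1}).$$
By a change of measure and the Cauchy–Schwarz and Bessel inequalities,
$$\mathrm E\sum_i|\langle U(x_i),e_J\rangle_0|\,1\{|x_{iJ}|\le t_0\}\le\left\{\frac{t_0\max(n,n^\lambda)\log p}{p}\right\}^{1/2}.$$
This is bounded by a negative power of $p$, whereas $\max_i|y_i-\bar y|=O_P\{(\log n)^{1/2}\}$. By (S.6) and (S.10), $\Lambda\to0$ in probability.

*Step 5: attainment.* For the squared Euclidean distance, $S(x)$ equals $-2x^\top\sum_i(y_i-\bar y)x_i$ plus a constant. If $n/p\to\infty$, then $n^{-1}\sum_i(y_i-\bar y)x_i-\lambda^{1/2}\gamma\to0$ in norm, in probability. This gives the limit $\lambda/(1+\lambda)$, and covers $\kappa>1$.

If $\kappa>1/\lambda$, choose $\nu$ with $1+\kappa<\nu<\kappa(1+\lambda)$. Define $\chi$ as in Section 4.1, but with threshold $(2\nu\log p)^{1/2}$, and take $h(x,x')=\|x-\chi(x')\|^2$. With probability tending to one, no inactive training entry exceeds the threshold in absolute value, and some but not all active entries do. On this event, $S$ is almost surely a nonconstant affine function of the $J$th predictor. Hence $\rho^2(S)=\lambda/(1+\lambda)$. ∎
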